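# Continuity and sharp jump bounds for solution sets of parametric quasi-variational inclusions with noncompact values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding's parametric mixed implicit quasi-variational inclusion involving $h$-maximal monotone mappings is studied in a Hilbert space, for data with closed bounded values that need not be compact. The associated fixed point mapping is assumed to be a $\theta$-contraction, $\theta<1$, for all parameters. The set-valued data depend continuously on the parameter at each point, and the single-valued mappings applied to their values do so uniformly on bounded sets. The Hausdorff jump of the solution set $S(\lambda)$ at $\lambda_0$ is shown to be at most $2\theta\chi(S(\lambda_0))/(1-\theta)$ and at most $2\theta\kappa/(1-\theta^2)$. Here $\chi$ is the Hausdorff measure of noncompactness, and $\kappa$ bounds $\chi$ on the values of the contraction at $\lambda_0$. Both constants are attained in $\ell^2$ for every $\theta\in(0,1)$. The solution set is continuous at $\lambda_0$ under all such perturbations if and only if $S(\lambda_0)$ is relatively compact. In an example whose values are unit balls, any two solution sets are at distance exactly $2\theta/(1-\theta^2)$.

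*MSC:* 49J40; 47H04; 47H08; 47H10; 49J53

*Keywords:* Parametric quasi-variational inclusion; $h$-maximal monotone mapping; Set-valued contraction; Measure of noncompactness; Sensitivity analysis

## 1. Introduction

Variational inequalities and inclusions give a common form to many equilibrium problems of mechanics, economics and optimization, see [3]. Their data are seldom known exactly, so one needs to know how the solutions respond when the data change.

Dafermos [5] studied this question by means of projections. Adly [1] and Agarwal et al. [2] used resolvents to treat inclusions with single-valued data. For set-valued data, Ding and Luo [8], Liu et al. [17] and Ding [6] wrote the solution set as the fixed point set of a set-valued contraction. Ding [7] extended this method to the $h$-maximal monotone mappings of Fang and Huang [11]. His Theorem 3.4 concerns data with compact values. It asserts that the solution set is Lipschitz continuous, or continuous, in the parameter whenever the data are.

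Two kinds of stability theorem for fixed point sets are available. Markin [18] and Lim [16] treated contractions that converge uniformly. Lim's estimate
$$\tilde H(\operatorname{Fix}T_1,\operatorname{Fix}T_2)\le\frac1{1-\theta}\sup_x\tilde H(T_1x,T_2x)$$
holds for $\theta$-contractions with closed bounded values. Nadler [19, Section 4] treated pointwise convergence of $\theta$-contractions with compact values, and showed that any sequence of fixed points has a subsequence converging to a fixed point of the limit. In that case the fixed point sets are compact, see Saint Raymond [20].

The Lipschitz half of Ding's theorem rests on Lim's estimate, in which compactness plays no part. The continuity half is different, because continuity in the parameter at each $x$ gives no uniformity in $x$. This raises two questions: how much compactness does the continuity half need, and how badly can it fail?

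In this paper we answer both, under the contraction and continuity assumptions (H1) and (H2) of Section 2. The compactness of the values can be replaced by relative compactness of the single set $S(\lambda_0)$, and by nothing weaker (Theorem 3.5). In general,
$$\limsup_{\lambda\to\lambda_0}\tilde H(S(\lambda),S(\lambda_0))\le\min\Big\{\frac{2\theta}{1-\theta}\,\chi(S(\lambda_0)),\ \frac{2\theta}{1-\theta^2}\,\kappa\Big\},\tag{1.1}$$
and both constants are attained (Theorems 3.4 and 3.6). The estimate is proved for arbitrary pointwise convergent $\theta$-contractions of a Hilbert space with closed bounded values. No convexity is assumed. To our knowledge it is new for such contractions even when $S(\lambda_0)$ is compact.

The difficulty is to show that no new solutions appear far from $S(\lambda_0)$. We do this by locating fixed points in balls of Apollonius (Lemma 2.4). The idea comes from pursuit games, where a faster pursuer can force capture near the initial Apollonius disc, see Isaacs [14] and Dorothy et al. [9]. The proof uses Ekeland's principle on the graph of the mapping, as is customary in regularity theory [13].

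## 2. Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$, and let $CB(H)$ be the family of its nonempty closed bounded subsets. For nonempty sets put
$$\operatorname{ex}(K,K')=\sup_{x\in K}\operatorname{dist}(x,K'),\qquad \tilde H(K,K')=\max\{\operatorname{ex}(K,K'),\operatorname{ex}(K',K)\}.$$
Continuity and Lipschitz continuity of set-valued mappings refer to $\tilde H$.

**Definition 2.1.** Let $0\le\theta<1$. A mapping $T:H\to CB(H)$ is a *$\theta$-contraction* if $\tilde H(Tx,Ty)\le\theta\|x-y\|$ for all $x,y$. We write $\operatorname{Fix}T=\{x:x\in Tx\}$.

**Definition 2.2** (see [4]). The *Hausdorff measure of noncompactness* $\chi(K)$ of a bounded set $K$ is the infimum of the $t>0$ such that finitely many balls of radius $t$ cover $K$.

**Definition 2.3** ([7,11]). Let $h:H\to H$. A monotone mapping $M:H\to2^H$ is *$h$-maximal monotone* if $(h+\rho M)(H)=H$ for every $\rho>0$.

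**Lemma 2.1** (Fang and Huang [11]). *If $h$ is $r$-strongly monotone and $M$ is $h$-maximal monotone, then $(h+\rho M)^{-1}$ is single-valued and $1/r$-Lipschitz on $H$.*

Let $\Omega\subset H$ be nonempty and open, and fix $w\in H$. Consider mappings
$$A,B,C,D,E,F,G:H\times\Omega\to CB(H),\qquad m,i,j:H\times\Omega\to H,$$
$$N:H^3\times\Omega\to H,\qquad W:H^2\times\Omega\to H,\qquad M:H^2\times\Omega\to2^H,$$
and put
$$V(x,\lambda)=A(i(x,\lambda),\lambda)\times B(x,\lambda)\times C(x,\lambda)\times D(x,\lambda)\times E(x,\lambda)\times F(x,\lambda)\times G(x,\lambda).$$
The problem of [7] is to find $x\in H$ and $v=(a,b,c,d,e,f,g)\in V(x,\lambda)$ such that
$$w\in W(j(e,\lambda),a,\lambda)-N(b,c,d,\lambda)+M(g-m(x,\lambda),f,\lambda).\tag{2.1}$$
Let $S(\lambda)$ be the set of all such $x$. The *jump* of $S$ at $\lambda_0\in\Omega$ is
$$J(\lambda_0)=\limsup_{\lambda\to\lambda_0}\tilde H(S(\lambda),S(\lambda_0)).$$

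We use the following assumptions. All constants are independent of $\lambda$. The constants $r,\rho,\delta,\gamma$ are positive, and the others are nonnegative.

**(H1)**

(a) $A,\dots,G,m,i,j$ are Lipschitz in the first argument, with constants $L_A,\dots,L_G,L_m,L_i,L_j$. The mapping $N$ is Lipschitz in its first three arguments and $W$ in its first two, with constants $L_{N,1},L_{N,2},L_{N,3}$ and $L_{W,1},L_{W,2}$.

(b) For all $x,x',\lambda$, and all values of the remaining arguments of $N$,
$$\begin{aligned}
\langle g-g',x-x'\rangle&\ge\delta\|x-x'\|^2, &&g\in G(x,\lambda),\ g'\in G(x',\lambda),\\
\langle N(b,c,d,\lambda)-N(b',c,d,\lambda),x-x'\rangle&\le-\gamma\|x-x'\|^2, &&b\in B(x,\lambda),\ b'\in B(x',\lambda),\\
\langle N(b,c,d,\lambda)-N(b,c',d,\lambda),x-x'\rangle&\le\sigma\|x-x'\|^2, &&c\in C(x,\lambda),\ c'\in C(x',\lambda).
\end{aligned}$$

(c) $h$ is $r$-strongly monotone and $L_h$-Lipschitz, and each $M(\cdot,f,\lambda)$ is $h$-maximal monotone. The resolvents $R_{f,\lambda}=(h+\rho M(\cdot,f,\lambda))^{-1}$ satisfy $\|R_{f,\lambda}z-R_{f',\lambda}z\|\le\mu\|f-f'\|$ for all $z,f,f',\lambda$.

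(d) With $p=L_{N,1}L_B+L_{N,2}L_C$, $q=L_{N,3}L_D+L_{W,1}L_jL_E+L_{W,2}L_AL_i$ and
$$k=\Big(1+\frac1r\Big)\Big(\sqrt{1-2\delta+L_G^2}+L_m\Big)+\frac{L_G+L_m}{r}\sqrt{1-2r+L_h^2}+\mu L_F,$$
we have
$$\theta:=k+\frac1r\Big(\sqrt{1-2\rho(\gamma-\sigma)+\rho^2p^2}+\rho q\Big)<1.$$

**(H2)**

(a) For each $x$, the mappings $A(x,\cdot),\dots,G(x,\cdot)$, $m(x,\cdot)$ and $i(x,\cdot)$ are continuous at $\lambda_0$.

(b) As $\lambda\to\lambda_0$, the mappings $j(\cdot,\lambda)$, $N(\cdot,\cdot,\cdot,\lambda)$, $W(\cdot,\cdot,\lambda)$ and $(f,z)\mapsto R_{f,\lambda}z$ converge to those at $\lambda_0$, uniformly on bounded sets. If $A,\dots,G$ have compact values at $\lambda_0$, only pointwise convergence is required.

**Remark 2.1.** In [7] the inequality $\theta<1$ is deduced from condition (3.8) of that paper. The deduction also needs $\rho q<r(1-k)$. For instance, $r=p=1$, $\gamma-\sigma=0.99$, $q=0.5$, $k=0.9$ and $\rho=1.25$ satisfy that condition but give $\theta>1$. We therefore assume $\theta<1$ directly.

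### 2.1. Special cases

(I) If all values are compact, (H1) and (H2) give the setting of the continuity assertion of [7, Theorem 3.4], with $\theta<1$.

(II) Take $h=I$, $\rho=1$, $w=0$, $G(x,\lambda)=\{x\}$, $B(x,\lambda)=\{-x\}$ and $N(b,c,d,\lambda)=b+d$. Let $A,C,E,F,M,W,m,i,j$ vanish. Then (2.1) becomes
$$x\in D(x,\lambda),\tag{2.2}$$
and $\theta=L_D$. Thus every family of $\theta$-contractions is an instance of (2.1) with the same constant $\theta$.

We need three more lemmas.

**Lemma 2.2** (Nadler [19], Lim [16]). *If $T$ is a $\theta$-contraction, then $\operatorname{Fix}T$ is nonempty and closed, and*
$$(1-\theta)\operatorname{dist}(x,\operatorname{Fix}T)\le\operatorname{dist}(x,Tx)\qquad(x\in H).$$

Note also that every $s\in\operatorname{Fix}T$ satisfies $(1-\theta)\|s\|\le\tilde H(T0,\{0\})$.

**Lemma 2.3.** *Let $K\subset H$ be nonempty and bounded.*

(i) *If $y_n\in K$ and $y_n\rightharpoonup y$, then $\limsup\|y_n-y\|\le\chi(K)$.*

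(ii) *If $\chi(K)>0$, there are an orthonormal sequence $(\omega_n)$ and points $s_n\in K$ such that both $\langle s_n,\omega_n\rangle$ and $\sup_{s\in K}\langle s,\omega_n\rangle$ tend to $\chi(K)$.*

**Proof.** (i) Let $t>\chi(K)$. Every subsequence has a further subsequence lying in one ball $z+t\mathbb B$. Now use $\|y_n-z\|^2=\|y_n-y\|^2+\|y-z\|^2+o(1)$.

(ii) Every finite-dimensional subspace $Y$ satisfies $\operatorname{ex}(K,Y)\ge\chi(K)$, since bounded subsets of $Y$ are relatively compact. Given $Y_n=\operatorname{span}\{\omega_1,\dots,\omega_{n-1}\}$, choose $s_n\in K$ with $\operatorname{dist}(s_n,Y_n)>(1-2^{-n})\chi(K)$. Let $\omega_n$ be the normalized component of $s_n$ orthogonal to $Y_n$. Then $\liminf\langle s_n,\omega_n\rangle\ge\chi(K)$. Covering $K$ by finitely many balls and using $\omega_n\rightharpoonup0$ gives $\limsup_n\sup_{s\in K}\langle s,\omega_n\rangle\le\chi(K)$. □

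The next lemma is the main tool.

**Lemma 2.4.** *Let $X$ be a real Hilbert space, $P$ the orthogonal projection onto a closed subspace of $X$, and $T:X\to CB(X)$ a $\theta$-contraction. Let $\theta<\tau<1$ and $y_0\in Tx_0$. Then there are $x\in X$ and $y\in Tx$ such that*
$$x=Py,\qquad\|y-y_0\|\le\tau\|x-x_0\|.$$

**Proof.** We may assume $x_0\ne Py_0$. Fix $t\in(\theta,\tau)$ and put
$$\Lambda=(1-t^2)^{-1/2}P+(I-P),\qquad\alpha(x,y)=\Lambda(x-Py),\qquad\beta(x,y)=\Lambda(y-t^2Px).$$
The operator $\Lambda$ is self-adjoint, commutes with $P$, and satisfies $\|\Lambda z\|\ge\|z\|$. Expanding the squares separately on the range and on the kernel of $P$ gives
$$\|\beta(x,y)\|^2-t^2\|\alpha(x,y)\|^2=\|y\|^2-t^2\|x\|^2.\tag{2.3}$$

For $\varepsilon>0$ define
$$\Psi(x,y)=\big(\varepsilon^2+\|\beta(x-x_0,y-y_0)\|^2\big)^{1/2}+t\|\alpha(x,y)\|,$$
and let $c_0=(t-\theta)(1-t)/2$. The graph of $T$ is closed, and $\Psi$ is continuous and nonnegative. By Ekeland's principle [10], there is a point $(x,y)$ of the graph such that $\Psi(x,y)\le\Psi(x_0,y_0)$ and
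$$\Psi(x',y')\ge\Psi(x,y)-c_0\max\{\|x'-x\|,\|y'-y\|\}\qquad(y'\in Tx').\tag{2.4}$$

We claim that $\alpha(x,y)=0$. Suppose not, and put
$$\xi=\frac{\beta(x-x_0,y-y_0)}{(\varepsilon^2+\|\beta(x-x_0,y-y_0)\|^2)^{1/2}},\qquad\eta=\frac{\alpha(x,y)}{\|\alpha(x,y)\|},$$
so that $\|\xi\|<1=\|\eta\|$. The function $\Psi$ is Fréchet differentiable at $(x,y)$, with partial gradients
$$\Psi_x=t\Lambda(\eta-tP\xi)=t^2\alpha(\eta/t,\xi),\qquad\Psi_y=\Lambda(\xi-tP\eta)=\beta(\eta/t,\xi).$$
By (2.3), $\|\Psi_y\|^2-t^{-2}\|\Psi_x\|^2=\|\xi\|^2-1<0$. Also $\|\Psi_x\|\ge t(1-t)$. Hence
$$\|\Psi_x\|-\theta\|\Psi_y\|\ge(1-\theta/t)\|\Psi_x\|\ge2c_0.$$
For small $s>0$ let $x_s=x-s\Psi_x/\|\Psi_x\|$, and choose $y_s\in Tx_s$ with $\|y_s-y\|\le\theta s+s^2\le s$. Then
$$\Psi(x_s,y_s)\le\Psi(x,y)-2c_0s+o(s),$$
which contradicts (2.4). This proves the claim, so $x=Py$.

Put $\ell=\|\alpha(x_0,y_0)\|$. By the claim, $\ell=\|\alpha(x-x_0,y-y_0)\|$. The inequality $\Psi(x,y)\le\varepsilon+t\ell$ gives $\|\beta(x-x_0,y-y_0)\|^2\le t^2\ell^2+2\varepsilon t\ell$. By (2.3),
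$$\|y-y_0\|^2\le t^2\|x-x_0\|^2+2\varepsilon t\ell.$$
Moreover,
$$0<\|x_0-Py_0\|\le\|x-x_0\|+\|y-y_0\|\le2\|x-x_0\|+(2\varepsilon t\ell)^{1/2}.$$
So $\|x-x_0\|$ stays bounded away from zero as $\varepsilon\to0$. For small $\varepsilon$ we therefore have $2\varepsilon t\ell\le(\tau^2-t^2)\|x-x_0\|^2$, and the lemma follows. □

## 3. Sensitivity analysis of the solution set

We begin with the fixed point form of (2.1). For $v=(a,b,c,d,e,f,g)\in H^7$, write $u=g-m(x,\lambda)$ and
$$\Phi(x,v,\lambda)=x-u+R_{f,\lambda}\big[h(u)-\rho W(j(e,\lambda),a,\lambda)+\rho N(b,c,d,\lambda)+\rho w\big].$$
By the definition of the resolvent, (2.1) holds if and only if $x=\Phi(x,v,\lambda)$. Let
$$Q(x,\lambda)=\overline{\{\Phi(x,v,\lambda):v\in V(x,\lambda)\}},\qquad\kappa=\sup_{x\in H}\chi(Q(x,\lambda_0))\in[0,\infty].$$
In the special case (2.2) we have $Q=D$. The following theorem adapts the estimates of [7] to noncompact values.

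**Theorem 3.1.** *Assume (H1).*

(i) *Each $Q(\cdot,\lambda)$ is a $\theta$-contraction.*

(ii) *$S(\lambda)$ is a nonempty dense subset of $\operatorname{Fix}Q(\cdot,\lambda)$.*

(iii) *If $\chi_A,\dots,\chi_G$ are the measures of noncompactness of the seven factors of $V(x,\lambda)$, then*
$$\chi(Q(x,\lambda))\le\Big(1+\frac{L_h}r\Big)\chi_G+\mu\chi_F+\frac\rho r\big(L_{W,2}\chi_A+L_{N,1}\chi_B+L_{N,2}\chi_C+L_{N,3}\chi_D+L_{W,1}L_j\chi_E\big).$$

(iv) *If (H2) also holds, then $Q(x,\cdot)$ is continuous at $\lambda_0$ for every $x$.*

**Proof.** By Lemma 2.1 and (H1), $\Phi$ is Lipschitz in $(x,v)$, uniformly in $\lambda$. Its Lipschitz constants in the components of $v$ are the coefficients displayed in (iii). Hence $Q$ has bounded values. Covering each factor of $V(x,\lambda)$ by finitely many balls gives (iii).

(i) We omit $\lambda$. Let $\varepsilon>0$, $v\in V(x)$ and $x'\in H$. Choose $v'\in V(x')$ such that
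$$\|a-a'\|\le(L_AL_i+\varepsilon)\|x-x'\|,\quad\|b-b'\|\le(L_B+\varepsilon)\|x-x'\|,\ \dots,\ \|g-g'\|\le(L_G+\varepsilon)\|x-x'\|.\tag{3.1}$$
Let $\Delta$ denote the difference between the values at $(x,v)$ and at $(x',v')$, and put $z=N(b,c,d)-N(b',c',d)$. Then
$$\|\Delta\Phi\|\le\Big(1+\frac1r\Big)\|\Delta x-\Delta u\|+\frac1r\|\Delta h(u)-\Delta u\|+\frac1r\|\Delta x+\rho z\|+\frac\rho r\|\Delta N-z-\Delta W\|+\mu\|\Delta f\|.$$
Expand the squares and use (H1). Up to terms that vanish with $\varepsilon$, the five norms on the right are bounded by $\|\Delta x\|$ times
$$\sqrt{1-2\delta+L_G^2}+L_m,\quad(L_G+L_m)\sqrt{1-2r+L_h^2},\quad\sqrt{1-2\rho(\gamma-\sigma)+\rho^2p^2},\quad q,\quad L_F,$$
respectively. Thus $\|\Delta\Phi\|\le\theta_\varepsilon\|\Delta x\|$, where $\theta_\varepsilon\to\theta$ as $\varepsilon\to0$. This proves (i).

(ii) Clearly $S(\lambda)\subset\operatorname{Fix}Q(\cdot,\lambda)$, and the latter set is nonempty by Lemma 2.2. Let $x_0$ belong to it. Fix $\varepsilon$ with $\theta_\varepsilon<1$, and let $t>0$. Choose $v_0\in V(x_0)$ with $\|\Phi(x_0,v_0)-x_0\|<t$. Define $x_{n+1}=\Phi(x_n,v_n)$, and obtain $v_{n+1}\in V(x_{n+1})$ from $v_n$ by (3.1).

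Then $\|x_{n+1}-x_n\|\le\theta_\varepsilon^nt$, so $(x_n,v_n)$ converges to some $(x,v)$. Since $V$ has a closed graph, $v\in V(x)$ and $x=\Phi(x,v)$. So $x\in S(\lambda)$ and $\|x-x_0\|\le t/(1-\theta_\varepsilon)$.

(iv) By (H2)(a) and the Lipschitz continuity of $A$, we have $V(x,\lambda)\to V(x,\lambda_0)$ in the Hausdorff metric. It remains to check that $\Phi(x,\cdot,\lambda)\to\Phi(x,\cdot,\lambda_0)$ uniformly on $V(x,\lambda_0)$. This follows from (H2) on changing the parameter in one mapping at a time. When the values are compact, we use that a pointwise convergent equi-Lipschitz family converges uniformly on compact sets. □

We next compare two contractions that are known to agree only on a subspace.

**Theorem 3.2.** *Let $Y$ be a closed subspace of a real Hilbert space $X$, with orthogonal projection $P$. Let $T_1,T_2:X\to CB(X)$ be $\theta$-contractions such that $T_1u=T_2u$ for all $u\in Y$. Put*
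$$\nu_Y=\sup\{\|y-u\|:u\in Y,\ y\in T_1u,\ Py=u\}.$$
*Then*
$$(1-\theta)\operatorname{ex}(\operatorname{Fix}T_1,Y)\le\nu_Y\le(1+\theta)\operatorname{ex}(\operatorname{Fix}T_1,Y),\tag{3.2}$$
$$\tilde H(\operatorname{Fix}T_1,\operatorname{Fix}T_2)\le\frac{2\theta}{1-\theta^2}\,\nu_Y.\tag{3.3}$$

**Proof.** Fix $\tau\in(\theta,1)$. Call $(u,y)$ *vertical* if $u\in Y$, $y\in T_1u=T_2u$ and $Py=u$. For such a pair let
$$\mathcal A(u,y)=\{z\in X:\|z-y\|\le\tau\|z-u\|\}.$$
Completing the square shows that this is the closed ball with centre $u+(y-u)/(1-\tau^2)$ and radius $\tau\|y-u\|/(1-\tau^2)$. Since $u\in Y$ and $y-u\perp Y$,
$$\frac{\|y-u\|}{1+\tau}\le\operatorname{dist}(z,Y)\le\frac{\|y-u\|}{1-\tau}\qquad(z\in\mathcal A(u,y)).\tag{3.4}$$
Lemma 2.4 gives two facts.

(a) Every fixed point $s$ of $T_1$ or of $T_2$ lies in $\mathcal A(u,y)$ for some vertical pair. Apply the lemma with the projection $P$ and $x_0=y_0=s$.

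(b) For every vertical pair, $\mathcal A(u,y)$ contains a fixed point of $T_1$ and a fixed point of $T_2$. Apply the lemma to each mapping, with the projection $I$ and $(x_0,y_0)=(u,y)$.

By (a) and (3.4), $\operatorname{ex}(\operatorname{Fix}T_1,Y)\le\nu_Y/(1-\tau)$. By (b) and (3.4), $\nu_Y\le(1+\tau)\operatorname{ex}(\operatorname{Fix}T_1,Y)$. By (a) and (b), each fixed point of either mapping shares with some fixed point of the other a ball of diameter at most $2\tau\nu_Y/(1-\tau^2)$. Let $\tau\downarrow\theta$. □

The next theorem does not depend on the particular form of $Q$.

**Theorem 3.3.** *Let $Q:H\times\Omega\to CB(H)$ be any mapping such that each $Q(\cdot,\lambda)$ is a $\theta$-contraction and each $Q(x,\cdot)$ is continuous at $\lambda_0$. Put $T=Q(\cdot,\lambda_0)$, $\Sigma(\lambda)=\operatorname{Fix}Q(\cdot,\lambda)$, $\Sigma=\Sigma(\lambda_0)$ and*
$$\nu=\sup\big\{\limsup\nolimits_n\|y_n-u\|:u\in H,\ y_n\in Tu,\ y_n\rightharpoonup u\big\}.$$
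*Then*
$$(1-\theta)\chi(\Sigma)\le\nu\le\min\Big\{(1+\theta)\chi(\Sigma),\ \sup_x\chi(Tx)\Big\},\tag{3.5}$$
$$\limsup_{\lambda\to\lambda_0}\tilde H(\Sigma(\lambda),\Sigma)\le\frac{2\theta}{1-\theta^2}\,\nu,\tag{3.6}$$
$$\limsup_{\lambda\to\lambda_0}\operatorname{ex}(\Sigma,\Sigma(\lambda))\le\sqrt2\,\chi(\Sigma).\tag{3.7}$$

**Proof.** Choose $\lambda_n\to\lambda_0$ realizing the upper limit in (3.6), and put $T_n=Q(\cdot,\lambda_n)$. The sets $T_n0$ are uniformly bounded. Hence so are the sets $\Sigma(\lambda_n)$, and the sets $T_nx_n$ for any bounded sequence $(x_n)$.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $X$ be the ultrapower of $H$, see [12]. It is the Hilbert space of classes $[x_n]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle x_n,y_n\rangle$. We identify $H$ with the closed subspace of constant sequences. The orthogonal projection $P$ onto $H$ sends $[x_n]$ to the weak limit of $x_n$ along $\mathcal U$.

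For uniformly bounded nonempty sets $K_n\subset H$, put $[K_n]=\{[y_n]:y_n\in K_n\}$. Choosing points that are nearest to within $1/n$ shows that
$$\operatorname{dist}([x_n],[K_n])=\lim_{\mathcal U}\operatorname{dist}(x_n,K_n),$$
and that this distance is attained. So $[K_n]$ is closed. Choosing almost farthest points then gives
$$\tilde H([K_n],[K_n'])=\lim_{\mathcal U}\tilde H(K_n,K_n').$$

It follows that
$$\hat T_1[x_n]=[Tx_n],\qquad\hat T_2[x_n]=[T_nx_n]$$
are well-defined $\theta$-contractions of $X$. They agree on $H$, because $T_nu\to Tu$ for every $u\in H$. By Lemma 2.2,
$$\operatorname{Fix}\hat T_1=[\Sigma],\qquad\operatorname{Fix}\hat T_2=[\Sigma(\lambda_n)].$$
We apply Theorem 3.2 with $Y=H$, after identifying the two quantities that occur in it.

First, $\nu_H=\nu$. Let $u\in H$ and $y=[y_n]$, with $y_n\in Tu$ and $Py=u$. The vectors $y_n-u$ span a separable subspace. A diagonal argument therefore gives a subsequence with $y_{n_l}\rightharpoonup u$ and $\|y_{n_l}-u\|\to\|y-u\|$. So $\nu_H\le\nu$. Conversely, a sequence in the definition of $\nu$ may be replaced by a subsequence realizing its upper limit, and it then defines a vertical pair. So $\nu\le\nu_H$.

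Second, $\operatorname{ex}([\Sigma],H)=\chi(\Sigma)$. If finitely many balls of radius $t$ cover $\Sigma$, then any sequence in $\Sigma$ lies in one of them for a set of indices belonging to $\mathcal U$. This gives "$\le$". If $\chi(\Sigma)>0$, take $s_n$ and $\omega_n$ from Lemma 2.3(ii). Then $[\omega_n]$ is a unit vector orthogonal to $H$, and $\langle[s_n],[\omega_n]\rangle=\chi(\Sigma)$. This gives "$\ge$".

Now (3.3) gives (3.6). Inequality (3.2) and Lemma 2.3(i) give (3.5).

For (3.7), choose new sequences $\lambda_n\to\lambda_0$ and $s_n\in\Sigma$ such that $\operatorname{dist}(s_n,\Sigma(\lambda_n))$ tends to the upper limit in question. We may assume that $s_n\rightharpoonup s$ and $\|s_n-s\|\to t$. By Lemma 2.3(i), $t\le\chi(\Sigma)$. For fixed $l$, Lemma 2.2 gives $\operatorname{dist}(s_l,\Sigma(\lambda_n))\to0$. The upper limit is therefore at most
$$\lim_n\|s_n-s_l\|=(t^2+\|s_l-s\|^2)^{1/2}.$$
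Let $l\to\infty$. □

**Theorem 3.4.** *Assume (H1) and (H2). Then the solution set of (2.1) satisfies*
$$J(\lambda_0)\le\frac{2\theta}{1-\theta}\,\chi(S(\lambda_0)),\tag{3.8}$$
$$J(\lambda_0)\le\frac{2\theta}{1-\theta^2}\,\kappa,\tag{3.9}$$
$$\limsup_{\lambda\to\lambda_0}\operatorname{ex}(S(\lambda_0),S(\lambda))\le\min\Big\{\sqrt2,\frac{2\theta}{1-\theta}\Big\}\chi(S(\lambda_0)).\tag{3.10}$$

**Proof.** Neither $\operatorname{ex}$ nor $\chi$ changes when a set is replaced by its closure. Combine Theorems 3.1 and 3.3. □

The remaining results show that Theorem 3.4 cannot be improved. Choose continuous functions $\varphi_n:[0,\infty)\to[0,1]$ with $\varphi_n(0)=0$, $\varphi_n(1/n)=1$ and $\varphi_n(1/l)=0$ for integers $l\ne n$. For an orthonormal sequence $(\omega_n)$ put
$$\Pi(\lambda)x=\sum_n\varphi_n(\|\lambda-\lambda_0\|)\langle x,\omega_n\rangle\omega_n.\tag{3.11}$$
Then $0\le\Pi(\lambda)\le I$ and $\Pi(\lambda_0)=0$. By dominated convergence, $\lambda\mapsto\Pi(\lambda)x$ is continuous for every $x$. For large $n$, fix $\lambda_n\in\Omega$ with $\|\lambda_n-\lambda_0\|=1/n$. Then $\Pi(\lambda_n)$ is the orthogonal projection onto $\mathbb R\omega_n$.

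Suppose that data satisfying (H1) are given for the single parameter value $\lambda_0$. A *perturbation* of them is a family on $\Omega$ that coincides with them at $\lambda_0$ and satisfies (H2) and (H1), possibly with other constants.

**Theorem 3.5.** *For data satisfying (H1) at $\lambda_0$, the following are equivalent.*

(i) *The solution set of every perturbation is continuous at $\lambda_0$.*

(ii) *$S(\lambda_0)$ is relatively compact.*

(iii) *Whenever $y_n\in Q(u,\lambda_0)$ and $y_n\rightharpoonup u$, we have $y_n\to u$.*

*If (ii) fails, then for every small $\varepsilon>0$ there is a perturbation with*
$$J(\lambda_0)\ge\frac{\varepsilon}{1-\varepsilon}\,\chi(S(\lambda_0))>0,$$
*and its constants tend to the given ones as $\varepsilon\to0$.*

**Proof.** Inequality (3.5), applied to the constant family, shows that (ii) and (iii) are equivalent. By (3.8), (ii) implies (i). It remains to prove the last assertion.

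Take $s_n$ and $\omega_n$ from Lemma 2.3(ii) for $K=S(\lambda_0)$, and put $Z_\lambda=I-\varepsilon\Pi(\lambda)$. Keep $A,N,W,M,j$ equal to the data at $\lambda_0$. Define
$$B(x,\lambda)=B(Z_\lambda x,\lambda_0),$$
and define $C,D,E,F,G,m,i$ in the same way. Then (H2) holds. Since $\|Z_\lambda\|\le1$, parts (a) and (c) of (H1) hold with the given constants.

To check (H1)(b), let $\Gamma$ be one of the mappings
$$x\mapsto G(x,\lambda_0),\qquad x\mapsto-N(B(x,\lambda_0),c,d,\lambda_0),\qquad x\mapsto-N(b,C(x,\lambda_0),d,\lambda_0).$$
It is Lipschitz with a constant $\ell$ independent of $b,c,d$. It also satisfies $\langle y-y',x-x'\rangle\ge c_1\|x-x'\|^2$ for $y\in\Gamma x$ and $y'\in\Gamma x'$, where $c_1$ is $\delta$, $\gamma$ or $-\sigma$.

Such a mapping is single-valued, by a known argument (cf. Kenderov [15]). Indeed, let $y_1,y_2\in\Gamma x$, and choose $z_t\in\Gamma(x+t(y_1-y_2))$ with $z_t\to y_2$ as $t\downarrow0$. Then $\langle z_t-y_1,y_1-y_2\rangle\ge c_1t\|y_1-y_2\|^2$, and the limit gives $y_1=y_2$.

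Writing $x-x'=Z_\lambda(x-x')+\varepsilon\Pi(\lambda)(x-x')$, we now obtain
$$\langle\Gamma Z_\lambda x-\Gamma Z_\lambda x',x-x'\rangle\ge\big(c_1-\varepsilon(2|c_1|+\ell)\big)\|x-x'\|^2.$$
So $\delta,\gamma,\sigma$ change by $O(\varepsilon)$, and (H1) holds for small $\varepsilon$.

By construction, $S(\lambda)=Z_\lambda^{-1}S(\lambda_0)$. Hence $x_n=Z_{\lambda_n}^{-1}s_n$ belongs to $S(\lambda_n)$, and
$$\operatorname{dist}(x_n,S(\lambda_0))\ge\frac{\langle s_n,\omega_n\rangle}{1-\varepsilon}-\sup_{s\in S(\lambda_0)}\langle s,\omega_n\rangle\longrightarrow\frac{\varepsilon}{1-\varepsilon}\,\chi(S(\lambda_0)).\qquad\square$$

**Theorem 3.6.** *Let $H=\ell^2$, $0<\theta<1$ and $\lambda_0\in\Omega$. For each statement below there is a problem of the form (2.2) that has the stated property, satisfies (H1) with this $\theta$, and satisfies (H2) at every point of $\Omega$.*

(i) *Every value of $D$ is a ball of radius $1$, and*
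$$\tilde H(S(\lambda),S(\lambda'))=\frac{2\theta}{1-\theta^2}\qquad\text{for all }\lambda\ne\lambda'.$$
*Thus $S$ is nowhere continuous, and equality holds in (3.9) at every parameter.*

(ii) *Every value of $D$ is a ball of radius $1$, and equality holds in (3.8) with $\chi(S(\lambda_0))>0$.*

(iii) *Equality holds in (3.10) with $\chi(S(\lambda_0))>0$.*

**Proof.** Let $(\omega_n)$ be the standard basis. In each case we take
$$D(x,\lambda)=\theta U(\lambda)x+K,$$
where $U(\lambda)$ is diagonal with continuous entries in $[-1,1]$, and $K$ is either $\mathbb B$ or $\{\omega_n:n\ge1\}$. Then $D(\cdot,\lambda)$ is a $\theta$-contraction, $D(x,\cdot)$ is continuous, and
$$S(\lambda)=(I-\theta U(\lambda))^{-1}K.$$
By Lemma 2.3(i), $\chi(K)=1$, so $\kappa=1$.

(i) Let $(\zeta_n,t_n)$ be a dense sequence in $H\times\mathbb R$. Take $K=\mathbb B$ and
$$U(\lambda)\omega_n=\cos(\langle\lambda,\zeta_n\rangle+t_n)\,\omega_n.$$
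Every $S(\lambda)$ lies between $(1+\theta)^{-1}\mathbb B$ and $(1-\theta)^{-1}\mathbb B$. So any two solution sets are within distance
$$\frac1{1-\theta}-\frac1{1+\theta}=\frac{2\theta}{1-\theta^2}.$$
If $\lambda\ne\lambda'$, the linear map $(\zeta,t)\mapsto(\langle\lambda,\zeta\rangle+t,\langle\lambda',\zeta\rangle+t)$ is onto $\mathbb R^2$. Hence the images of the points $(\zeta_n,t_n)$ come arbitrarily close to $(0,\pi)$. Since
$$\sup_{s\in S(\lambda)}\langle s,\omega_n\rangle=\big(1-\theta\cos(\langle\lambda,\zeta_n\rangle+t_n)\big)^{-1},$$
the distance between $S(\lambda)$ and $S(\lambda')$ is at least $2\theta/(1-\theta^2)$.

(ii) Take $K=\mathbb B$ and $U(\lambda)=2\Pi(\lambda)-I$. Then $S(\lambda_0)=(1+\theta)^{-1}\mathbb B$, so $\chi(S(\lambda_0))=1/(1+\theta)$. The point $\omega_n/(1-\theta)$ belongs to $S(\lambda_n)$. Its distance from $S(\lambda_0)$ is
$$\frac{2\theta}{1-\theta^2}=\frac{2\theta}{1-\theta}\,\chi(S(\lambda_0)).$$

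(iii) Take $K=\{\omega_n:n\ge1\}$ and the same $U$ as in (ii). Then $S(\lambda_0)=(1+\theta)^{-1}K$, and again $\chi(S(\lambda_0))=1/(1+\theta)$. The set $S(\lambda_n)$ is obtained from $S(\lambda_0)$ by replacing $\omega_n/(1+\theta)$ with $\omega_n/(1-\theta)$. Hence
$$\operatorname{dist}\Big(\frac{\omega_n}{1+\theta},S(\lambda_n)\Big)=\min\Big\{\frac{\sqrt2}{1+\theta},\frac{2\theta}{1-\theta^2}\Big\},$$
which is the right-hand side of (3.10). □

**Remark 3.1.** If all values are compact, then $\kappa=0$ by Theorem 3.1(iii). So (3.9) contains the continuity assertion of [7, Theorem 3.4] for $\theta<1$.

Inequality (3.8) goes further. Let $H=\ell^2$, $0<\theta<1$ and $\|z\|=1$, and consider (2.2) with
$$D(x,\lambda_0)=\big(z+\theta\|x-z\|\mathbb B\big)\cup\big(-z+\theta\|x+z\|\mathbb B\big).$$
Every value contains a ball of radius $\theta$, so none is compact. Yet $S(\lambda_0)=\{z,-z\}$, and every perturbation has a solution set that is continuous at $\lambda_0$.

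**Remark 3.2.** For noncompact values, the uniformity on bounded sets in (H2)(b) cannot be dropped. In special case (II) with $H=\ell^2$, take $D\equiv\mathbb B$ and replace $N$ by $b+\Pi(\lambda)d$. Then $\theta=0$ and $S(\lambda)=\Pi(\lambda)\mathbb B$. Thus $S(\lambda_0)=\{0\}$, while $J(\lambda_0)=1$.
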